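# A Note on the Sharp Limiting Gradient Norm of the Three-term Hestenes-Stiefel Method for Nearly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou [Adv. Model. Optim., 14 (2012)] proved that the unmodified three-term Hestenes-Stiefel (THS) method with the strong Wolfe line search satisfies $\liminf\|g_k\|=0$ for $C^2$ convex functions with a bounded level set. We show that convexity can be weakened to quasiconvexity, and we determine how badly the conclusion fails beyond that class. Consider functions that are bounded below, have a Lipschitz gradient and violate the quasiconvexity inequality by at most $\eta$. For a fixed Lipschitz constant and a fixed bound on the initial optimality gap, the worst value of $\liminf\|g_k\|$ over all such functions and all strong Wolfe steps has exact order $\eta^{1/(2+2p)}$ as $\eta\to0$. Here $p>0$ depends on the Wolfe curvature parameter $\sigma$ through $p^p/(1+p)^{1+p}=1-\sigma$. If a bound on the diameter of the initial level set is also fixed, the exact order is $\eta^{1/(2+p)}$. Both lower bounds are attained by $C^\infty$ functions of two variables.

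**Keywords.** The THS method, quasiconvex function, Wolfe line search, lower bound, global convergence.

**AMS subject classification 2020.** 65K05, 90C26, 90C30.

## 1 Introduction

This note concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
in which $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [8] searches along the directions
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^Ty_k}\,y_k.\tag{1.2}$$
When $g_{k+1}^Td_k=0$ for all $k$, it coincides with the Hestenes-Stiefel (HS) and Polak-Ribière-Polyak (PRP) methods.

Global convergence of (1.2) for strongly convex functions was established in [8], and with an Armijo search in [1]. Zhang and Zhou [9] treated $C^2$ convex functions with a bounded level set. Their proof uses convexity to obtain $y_k\to0$. Similarly, Powell [5] proved convergence of the PRP method with exact line searches when the steps tend to zero. These arguments do not cover general quasiconvex functions, whose level surfaces may contain segments along which the gradient varies.

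For general nonconvex functions, conjugate gradient methods can fail. Powell [6] gave cycling examples for the PRP method, and Dai [2] gave one with Wolfe steps. Diao [3] recently constructed a planar example for arbitrary strong Wolfe parameters, with unbounded level sets, which applies to the HS method and to (1.2). These examples do not relate the size of the failure to the amount of nonconvexity.

Our aim is to find this relation. We call $f$ *$\eta$-quasiconvex* if
$$f(\lambda x'+(1-\lambda)x'')\le\max\{f(x'),f(x'')\}+\eta\qquad\forall x',x''\in\mathbb R^n,\ \lambda\in[0,1].\tag{1.3}$$
Every function within uniform distance $\eta/2$ of a quasiconvex function has this property. For the Wolfe curvature parameter $\sigma\in(0,1)$, let $p>0$ be the unique solution of
$$\max_{0\le r\le1}(1-r)r^p=\frac{p^p}{(1+p)^{1+p}}=1-\sigma.\tag{1.4}$$
Suppose that $g$ is $L$-Lipschitz, that $f(x_0)-\inf f\le\Delta$, and that the initial level set has diameter at most $D\in(0,\infty]$. We prove that, for small $\eta$, the worst value of $\liminf\|g_k\|$ is
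$$\min\left\{\sqrt{L\Delta}\Big(\frac\eta\Delta\Big)^{\frac1{2+2p}},\ LD\Big(\frac\eta{LD^2}\Big)^{\frac1{2+p}}\right\}\tag{1.5}$$
up to factors depending only on $\sigma$. The second term is omitted if $D=\infty$. The worst case is taken over all $\eta$-quasiconvex functions with these bounds, in any dimension, and over all steps satisfying the strong Wolfe conditions. Some rounded values of the exponents are listed below.

| $\sigma$ | 0.1 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $1/(2+2p)$ | 0.489 | 0.386 | 1/4 | 0.119 |
| $1/(2+p)$ | 0.495 | 0.436 | 1/3 | 0.193 |

One might expect the exponent $1/2$, since a perturbation of size $\eta$ with an $L$-Lipschitz gradient changes the gradient by $O(\sqrt{L\eta})$. We show that the bound $O(\sqrt{L\eta})$ does hold for perturbations of convex functions, and also for the three-term PRP method of [7] on $\eta$-quasiconvex functions. The smaller exponents in (1.5) thus come from the combination of quasiconvexity with the denominator $d_k^Ty_k$ in (1.2).

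Section 2 proves the upper bounds. Letting $\eta\to0$ extends the global convergence theorem of [9] to quasiconvex functions. The same argument gives convergence of the classical HS and PRP methods with exact line searches for $C^2$ quasiconvex functions with a bounded level set, which we have not found in the literature. Section 3 constructs the examples that attain (1.5).

## 2 Convergence properties

The iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\ldots,\tag{2.1}$$
where $\alpha_k>0$ satisfies the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{2.2}$$
with $0<\delta<\sigma<1$. The strong Wolfe conditions require in addition that $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. We assume throughout that $g_k\ne0$ for all $k$.

The directions (1.2) satisfy $g_k^Td_k=-\|g_k\|^2$. We set
$$\gamma_k=\|g_k\|,\quad u_k=-\frac{d_k}{\gamma_k^2},\quad a_k=\alpha_k\gamma_k^2,\quad\rho_k=g_{k+1}^Tu_k,\quad b_k=\frac{g_{k+1}^Ty_k}{\gamma_{k+1}^2}.$$
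Then $g_k^Tu_k=1$, $y_k^Tu_k=\rho_k-1$ and $x_{k+1}=x_k-a_ku_k$. Formula (1.2) is equivalent to $u_0=g_0/\gamma_0^2$ and
$$u_{k+1}=c_ku_k+v_k,\qquad c_k=\frac{b_k}{1-\rho_k},\qquad v_k=\frac1{\gamma_{k+1}^2}\Big(g_{k+1}-\frac{\rho_k}{1-\rho_k}y_k\Big).\tag{2.3}$$
The conditions (2.2) become
$$f(x_k)-f(x_{k+1})\ge\delta a_k,\qquad\rho_k\le\sigma,\tag{2.4}$$
with $|\rho_k|\le\sigma$ in the strong case. In particular, $c_k$ has the sign of $b_k$, and $|c_k|\le|b_k|/(1-\sigma)$.

**Assumption 2.1**

(i) The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta<\infty$.

(ii) The level set $\Omega_0=\{x\mid f(x)\le f(x_0)\}$ has diameter at most $D\in(0,\infty]$.

(iii) The function $f$ is $\eta$-quasiconvex, where $0<\eta\le\min\{\Delta,LD^2\}$.

We use the abbreviations
$$\tau=4\sqrt{L\eta},\qquad\mu=\frac{1-\sigma}4,\qquad R_*=\min\Big\{\Big(\frac\Delta\eta\Big)^{\frac1{2+2p}},\Big(\frac{LD^2}\eta\Big)^{\frac1{4+2p}}\Big\}\ge1.$$
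The quantity (1.5) equals $\sqrt{L\eta}\,R_*^p$.

The first lemma replaces the two-point inequality for convex functions used in [9] by inequalities for three points.

**Lemma 2.1.** *Let Assumption 2.1 hold. Let $x=\lambda x'+(1-\lambda)x''$ with $\lambda\in[0,1]$, and suppose that $\max\{f(x'),f(x'')\}\le f(x)+\eta$. Then*
$$\operatorname{dist}\big(g(x),[g(x'),g(x'')]\big)\le3\sqrt{L\eta},\qquad\lambda\|g(x)\|\le\|g(x')\|+3\sqrt{L\eta}.$$

*Proof.* Let $h=\sqrt{\eta/L}$, so that $Lh^2/2=\eta/2$, and let $e$ be a unit vector. Applying (1.3) to $x'+he$ and $x''+he$ gives
$$f(x)+hg(x)^Te-\tfrac\eta2\le f(x+he)\le f(x)+h\max\{g(x')^Te,g(x'')^Te\}+\tfrac{5\eta}2.$$
Hence $g(x)^Te\le\max\{g(x')^Te,g(x'')^Te\}+3\sqrt{L\eta}$ for every unit vector $e$, which is the first inequality. Applying (1.3) to $x'+he$ and $x''$ gives
$$f(x)+\lambda hg(x)^Te-\tfrac\eta2\le f(x+\lambda he)\le f(x)+h\|g(x')\|+\tfrac{5\eta}2.$$
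Maximizing over $e$ yields the second inequality. □

If the gradients stay away from zero, any fixed number of consecutive iterates eventually lie close to one line. This is related to the slow change of directions exploited by Gilbert and Nocedal [4], except that reversals are allowed here.

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\{x_k\}$ satisfy (1.2), (2.1) and (2.2). Suppose that $0<\epsilon\le\gamma_k\le G$ for all large $k$. Then $\|u_k\|\to\infty$. Moreover, fix $N$ and put*
$$\pi_j=\prod_{i=k}^{j-1}c_i,\qquad t_j=\sum_{i=k}^{j-1}a_i\pi_i\qquad(k\le j\le k+N).$$
*There is a constant $B_N$ such that the following hold for all large $k$. First,*
$$\|u_j-\pi_ju_k\|\le B_N\qquad(k\le j\le k+N).\tag{2.5}$$
*Second, if $i,j,l\in\{k,\ldots,k+N\}$ and $t_j$ lies in the closed interval with endpoints $t_i$ and $t_l$, then*
$$\operatorname{dist}(g_j,[g_i,g_l])\le\tau,\tag{2.6}$$
$$\gamma_j\|g_l-g_j\|\le LD(\gamma_i+\tau).\tag{2.7}$$

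*Proof.* By (2.4), the sequence $f(x_k)$ converges and $a_k\to0$. Since
$$1-\sigma\le-y_k^Tu_k\le La_k\|u_k\|^2,$$
we have $\|u_k\|\to\infty$. Also $|\rho_k/(1-\rho_k)|\le1/(1-\sigma)$, so $\{c_k\}$ and $\{v_k\}$ are bounded. Iterating (2.3) gives (2.5).

The points $\bar x_j=x_k-t_ju_k$ are collinear, and
$$\|x_j-\bar x_j\|\le B_N(a_k+\cdots+a_{k+N-1})\to0\qquad(k\to\infty).$$
Therefore $g(\bar x_j)-g_j\to0$ and $f(\bar x_j)-f(x_j)\to0$. For large $k$ the values $f(\bar x_j)$ differ from one another by at most $\eta$, so Lemma 2.1 applies to $\bar x_j=\lambda\bar x_i+(1-\lambda)\bar x_l$. Its first inequality gives (2.6).

Inequality (2.7) is trivial if $D=\infty$. Otherwise $\|g(\bar x_l)-g(\bar x_j)\|\le L\lambda(D+o(1))$. The second inequality of Lemma 2.1 then gives
$$\gamma_j\|g_l-g_j\|\le LD(\gamma_i+3\sqrt{L\eta})+o(1),$$
and (2.7) follows. □

The next lemma contains the main estimate.

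**Lemma 2.3.** *Under the hypotheses of Lemma 2.2,*
$$\epsilon<6\mu^{-4-2p}\,\tau\Lambda^p,\qquad\text{where}\quad\Lambda=\max\Big\{1,\min\Big\{\frac G\epsilon,\sqrt{\frac{LD}\epsilon}\Big\}\Big\}.\tag{2.8}$$

*Proof.* Suppose that (2.8) fails. Then $2\tau\le\mu^3\epsilon$. We shall find $B>0$ and $\vartheta\in(0,1)$, independent of $N$, such that for each $N$ and all large $k$,
$$\prod_{j=k}^{k+N-1}|c_j|\le B\vartheta^N.\tag{2.9}$$
For a suitable $N$, (2.5) then gives $\|u_{k+N}\|\le\frac12\|u_k\|+B_N$ for all large $k$, which contradicts $\|u_k\|\to\infty$. In proving (2.9) we may assume that none of its factors vanishes. Then $t_{j+1}\ne t_j$, and $(t_{j+2}-t_{j+1})/(t_{j+1}-t_j)$ has the sign of $b_j$.

*Step 1: reduction to one coordinate.* Let $t_{j_-}$ and $t_{j_+}$ be the smallest and the largest of $t_k,\ldots,t_{k+N}$. Choose a unit vector $e$ such that $g_{j_+}-g_{j_-}$ is a nonnegative multiple of $e$, and put $\xi_j=g_j^Te$. By (2.6), every $g_j$ lies within $\tau$ of $[g_{j_-},g_{j_+}]$. Thus $\xi_j\ge\xi_{j_-}-\tau$, and the component of $y_j$ orthogonal to $e$ has norm at most $2\tau$. The latter fact gives
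$$\Big|b_j-\frac{\xi_{j+1}(\xi_{j+1}-\xi_j)}{\gamma_{j+1}^2}\Big|\le\frac{2\tau}{\gamma_{j+1}}.\tag{2.10}$$
A second application of (2.6) shows that
$$t_j\le t_l\quad\Longrightarrow\quad\xi_j\le\max\{\xi_{j_-},\xi_l\}+\tau\le\xi_l+2\tau.\tag{2.11}$$

Call $j\in\{k,\ldots,k+N-1\}$ *minor* if $|b_j|\le4\tau/\gamma_{j+1}$, and *major* otherwise. Let $j$ be major. By (2.10), $b_j$ has the sign of $\xi_{j+1}(\xi_{j+1}-\xi_j)$. Since $|\xi_{j+1}|\le\gamma_{j+1}$, we also have $|\xi_{j+1}-\xi_j|>2\tau$. By (2.11), $\xi_{j+1}-\xi_j$ has the sign of $t_{j+1}-t_j$.

Consequently, if $j$ and $j+1$ are both major, then $t_{j+2}-t_{j+1}$ and $\xi_{j+2}-\xi_{j+1}$ both have the sign of $\xi_{j+1}\ne0$.

*Step 2: a run of major indices.* Let $i,\ldots,i+m-1$ be major. By Step 1, the numbers $\xi_{i+1},\ldots,\xi_{i+m}$ have one sign and increasing moduli, and $t_{i+1},\ldots,t_{i+m}$ is monotone. For $i<j<i+m$ put $r_j=\xi_j/\xi_{j+1}\in(0,1)$. Then (2.10) gives
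$$|b_j|\le\frac{\xi_{j+1}^2}{\gamma_{j+1}^2}(1-r_j)+\frac{2\tau}{\gamma_{j+1}},\qquad\frac{2\tau}{\gamma_{j+1}}\le\mu.\tag{2.12}$$
In particular, $|c_j|\le1/\mu$ for these $j$.

Let $j_1<\cdots<j_M$ be those among them with $|c_j|>1/2$, and set $w_\nu=|\xi_{j_\nu+1}|$. Since $|b_{j_\nu}|>2\mu$, (2.12) implies
$$1-r_{j_\nu}>\mu,\qquad\mu\epsilon\le\mu\gamma_{j_\nu+1}\le w_\nu\le G.$$
For $\nu\ge2$ it follows that
$$w_{\nu-1}\le|\xi_{j_\nu}|\le(1-\mu)w_\nu.\tag{2.13}$$
Hence $M\le M_0$ for an integer $M_0$ depending only on $\sigma$ and $G/\epsilon$, and
$$\sum_\nu\frac{2\tau}{\mu w_\nu}\le\frac{2\tau}{\mu^3\epsilon}\le1.$$
By (2.12), (1.4) and (2.13), for $\nu\ge2$,
$$|c_{j_\nu}|\le\frac{1-r_{j_\nu}}{1-\sigma}\Big(1+\frac{2\tau}{\mu w_\nu}\Big)\le\Big(\frac{w_\nu}{w_{\nu-1}}\Big)^p\exp\Big(\frac{2\tau}{\mu w_\nu}\Big).\tag{2.14}$$

Suppose that $M\ge3$. Clearly $w_{M-1}/w_1\le G/(\mu\epsilon)$. Inequality (2.7) for the indices $j_1+1$, $j_{M-1}+1$ and $j_M+1$ gives
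$$\mu w_{M-1}^2\le w_{M-1}(w_M-w_{M-1})\le2LDw_1/\mu,$$
so $(w_{M-1}/w_1)^2\le2LD/(\mu^3\epsilon)$. Together these bounds yield $w_{M-1}/w_1\le\Lambda/\mu^2$. Using (2.14) for $2\le\nu\le M-1$, and the bound $1/\mu$ for $\nu=1$ and $\nu=M$, we obtain
$$\prod_{\nu=1}^M|c_{j_\nu}|\le3\mu^{-2-2p}\Lambda^p.\tag{2.15}$$
This also holds for $M\le2$, when the product is at most $\mu^{-2}$.

The first factor of the run satisfies
$$|c_i|\le\frac{\gamma_i+\gamma_{i+1}}{(1-\sigma)\gamma_{i+1}}\le\frac{\gamma_i}{\mu\epsilon}.$$
The remaining $m-1-M$ factors are at most $1/2$. Put $\vartheta=2^{-1/(M_0+2)}$. Since $m-M\ge\max\{1,m-M_0\}\ge(m+1)/(M_0+2)$, we conclude that
$$\prod_{j=i}^{i+m-1}|c_j|\le6\mu^{-3-2p}\,\frac{\gamma_i}\epsilon\,\Lambda^p\vartheta^{m+1}.\tag{2.16}$$
This inequality is also true for an empty run, $m=0$.

*Step 3: the whole product.* If $i-1$ is minor, then $|c_{i-1}|\le\tau/(\mu\gamma_i)$. By (2.16) and the failure of (2.8), a block consisting of one minor index followed by $m\ge0$ major indices has product at most $\vartheta^{m+1}$. The set $\{k,\ldots,k+N-1\}$ splits into such blocks, preceded by one possibly empty run of major indices. Thus (2.9) holds with $B=6\mu^{-3-2p}\Lambda^pG/\epsilon$. □

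**Theorem 2.1.** *Let Assumption 2.1 hold and let $\{x_k\}$ satisfy (1.2), (2.1) and (2.2). Then*
$$\liminf_{k\to\infty}\|g_k\|\le C\sqrt{L\eta}\,R_*^p,$$
*where $C$ depends only on $\sigma$.*

*Proof.* Assumption 2.1(i) gives $\gamma_k\le G:=\sqrt{2L\Delta}$. Let $0<\epsilon<\liminf\gamma_k$ and apply Lemma 2.3. If $\Lambda=1$, then $\epsilon\le C\tau\le C\tau R_*^p$. Otherwise
$$\Big(\frac\epsilon\tau\Big)^{1+p}\le C\Big(\frac G\tau\Big)^p\qquad\text{and}\qquad\Big(\frac\epsilon\tau\Big)^{1+p/2}\le C\Big(\frac{LD}\tau\Big)^{p/2}.$$
Since $(G/\tau)^2\le\Delta/\eta$ and $(LD/\tau)^2\le LD^2/\eta$, we again get $\epsilon\le C\tau R_*^p$. □

The next result contains the global convergence theorem of [9].

**Theorem 2.2.** *Let $f$ be quasiconvex and let $\{x_k\}$ satisfy (1.2) and (2.1). Then $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

(i) *$f$ is bounded below, $g$ is Lipschitz on $\mathbb R^n$, and (2.2) holds;*

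(ii) *$f\in C^2$, $\Omega_0$ is bounded, and (2.2) holds;*

(iii) *$f\in C^2$, $\Omega_0$ is bounded, and $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$, so that the iterates are those of the HS and PRP methods.*

*Proof.* For (i), take $D=\infty$ and let $\eta\to0$ in Theorem 2.1.

For (ii), let $L$ be a Lipschitz constant of $g$ on the compact convex set $\Omega=\{x\mid\operatorname{dist}(x,\Omega_0)\le2\}$, and let $G$ bound $\|g\|$ on $\Omega_0$. Take $D=\infty$. For $0<\eta\le L$ and large $k$, all the points used in Lemma 2.2 and in its applications of Lemma 2.1 lie in $\Omega$. Thus Lemmas 2.2 and 2.3 remain valid. If $\gamma_k\ge\epsilon>0$ for all large $k$, then (2.8) holds for arbitrarily small $\tau$ with $\Lambda$ fixed, which is impossible.

For (iii), note that the lemmas use the line search only through three facts: $f(x_k)$ decreases, $a_k\to0$, and $\rho_k\le\sigma$. Here $\rho_k=0$, so $a_k\ge1/(L\|u_k\|^2)$. The segment $[x_k,x_{k+1}]$ lies in $\Omega_0$. Comparing $x_{k+1}$ with the point $x_k-u_k/(L\|u_k\|^2)$ on this segment gives
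$$f(x_k)-f(x_{k+1})\ge\frac1{2L\|u_k\|^2}.$$
Hence $\|u_k\|\to\infty$ and $a_k\le\operatorname{diam}\Omega_0/\|u_k\|\to0$. The proof of (ii) now applies, say with $\sigma=1/2$. □

The factor $R_*^p$ disappears in two neighboring situations.

**Theorem 2.3.** *Let Assumption 2.1 hold. Then $\liminf_{k\to\infty}\|g_k\|\le C\sqrt{L\eta}$, with $C$ depending only on $\sigma$, in each of the following cases:*

(i) *$f$ is within uniform distance $\eta/2$ of a convex function, and $\{x_k\}$ satisfies (1.2), (2.1) and (2.2);*

(ii) *$\{x_k\}$ is generated with strong Wolfe steps by the three-term PRP method [7], that is, by (1.2) with both denominators replaced by $\|g_k\|^2$.*

*Proof.* The quantity $\Lambda$ enters the proof of Lemma 2.3 only through (2.15). It therefore suffices to prove (2.15) with $\Lambda$ replaced by $1$, assuming that $2\tau\le\mu^3\epsilon$.

In case (i), inequality (1.3) holds with $\lambda f(x')+(1-\lambda)f(x'')$ in place of the maximum. The second computation in Lemma 2.1 then gives $\lambda\|g(x)-g(x')\|\le3\sqrt{L\eta}$. By symmetry, $(1-\lambda)\|g(x)-g(x'')\|\le3\sqrt{L\eta}$. So, for large $k$, the indices in (2.6) also satisfy
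$$\min\{\|g_j-g_i\|,\|g_j-g_l\|\}\le2\tau.$$
If $M\ge3$, then (2.13) shows that $w_2-w_1$ and $w_3-w_2$ are both at least $\mu^2\epsilon>2\tau$, a contradiction. Thus $M\le2$, and the product in (2.15) is at most $\mu^{-2}$.

In case (ii), we still have $g_k^Tu_k=1$ and $u_{k+1}=c_ku_k+v_k$, now with $c_k=b_k$ and $v_k=(g_{k+1}-\rho_ky_k)/\gamma_{k+1}^2$. The sequence $\{v_k\}$ is bounded because $|\rho_k|\le\sigma$, so the preceding arguments apply. The divisor $1-\sigma$ is now absent from (2.14). Hence $|c_{j_\nu}|\le\exp(2\tau/(\mu w_\nu))$, and the product in (2.15) is at most $3$. □

## 3 Lower bounds

We now show that Theorem 2.1 is sharp. As in Powell's examples [6], the iterates approach a cycle. Ours lies on the line $z=0$ of the $(t,z)$-plane, where the quasiconvex function $z/t$, $t>0$, is constant but has gradient norm $1/t$.

The cycle has three parts:

1. The iterates move from $t=R$ to $t=1$ in geometric progression. This multiplies $\|u_k\|$ by about $R^p$.
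2. A perturbation of size $O(\zeta^2)$ reverses the direction. This multiplies $\|u_k\|$ by a factor of order $\zeta$.
3. One step returns to $t=R$. This multiplies $\|u_k\|$ by a factor of order $R$.

Thus $\zeta$ of order $R^{-1-p}$ is enough to make $\|u_k\|$ grow geometrically while $\|g_k\|\ge1/R$.

Let $r=p/(1+p)$, so that $(1-r)r^p=1-\sigma$. For a large integer $m$ put
$$R=r^{-m},\qquad\zeta=16R^{-1-p}.$$
The positions, gradient norms and orientations in the cycle are
$$T_i=Rr^i,\qquad\Gamma_i=\frac1{T_i},\qquad s_i=1\qquad(0\le i\le m),$$
$$T_{m+1}=1-\zeta,\qquad\Gamma_{m+1}=\frac1{1+\zeta},\qquad s_{m+1}=-1.$$
The index $m+2$ is identified with $0$.

In this section $C$ denotes constants depending only on $\sigma$, and $R$ is assumed to exceed a threshold depending only on $\sigma$. We write $\widetilde O(X)$ for a quantity of norm at most $R^CX$. Note that $m=O(\log R)$ and that distinct $T_i$ are at least $\zeta$ apart.

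**Lemma 3.1.** *There is a quasiconvex function $H\in C^\infty(\mathbb R^2)$ such that $-1/4\le H\le1$, $\|\nabla^2H\|\le C$, $H(x)=1$ for $\|x\|\ge7R$, and*
$$H(t,z)=\frac zt+\frac{z^2}{t^2}\qquad\text{for }\ \tfrac12\le t\le2R,\ |z|\le\tfrac18.\tag{3.1}$$

*Proof.* Fix a convex $\omega\in C^\infty(\mathbb R)$ with $\omega=0$ on $(-\infty,0]$ and $\omega(1)=2$. Fix a nondecreasing $\Psi\in C^\infty(\mathbb R)$ with $\Psi(s)=s$ for $s\le1/2$ and $\Psi(s)=1$ for $s\ge1$. For $t>0$ define
$$h(t,z)=\frac zt+\frac{z^2}{t^2}+\omega\Big(\frac1t-2\Big)+\omega\Big(\frac tR-2\Big)\ge-\frac14.$$
Each of the four terms of $t\,h(t,z)$ is convex on $t>0$. Hence the sets $\{h\le c\}=\{th-ct\le0\}$ are convex.

Put $H=\Psi(h)$ for $t>0$ and $H=1$ for $t\le0$. Every sublevel set of $H$ below level $1$ is a sublevel set of $h$, so $H$ is quasiconvex. Outside the compact set
$$S=\{1/3\le t\le3R,\ |z|\le2t\}\subset\{\|x\|<7R\}$$
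we have $H=1$, so $H\in C^\infty$. On $S$ the first and second derivatives of $h$ are bounded independently of $R$, which gives the Hessian bound. Finally, in the region (3.1) both $\omega$-terms vanish and $h\le5/16$. □

Next we construct an exact solution of (2.3) that follows the cycle from some index $K$ onward. For $k\ge K$ we always write
$$k=K+j(m+2)+i,\qquad j\ge0,\quad0\le i\le m+1.$$

**Lemma 3.2.** *Let $g_K,u_K\in\mathbb R^2$ satisfy*
$$g_K^Tu_K=1,\qquad\|g_K\|=1/R,\qquad\|u_K\|\ge2^R.\tag{3.2}$$
*Then they extend to a solution $\{(g_k,u_k)\}_{k\ge K}$ of (2.3) with $\rho_k=\sigma$ and $\|g_k\|=\Gamma_i$. Moreover, there is an orthonormal basis $e,e'$ such that*
$$\|g_k-\Gamma_ie'\|+\Big\|\frac{u_k}{\|u_k\|}-s_ie\Big\|+\frac1{\|u_k\|}=\widetilde O(2^{-R-j}).\tag{3.3}$$

*Proof.* Put $\bar c_i=(1-\Gamma_i/\Gamma_{i+1})/(1-\sigma)$. Explicitly,
$$\bar c_i=r^{-p}\quad(0\le i<m),\qquad\bar c_m=-\frac\zeta{1-\sigma},\qquad\bar c_{m+1}=-\frac{R/(1+\zeta)-1}{1-\sigma}.$$
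Thus $\bar c_i$ has the sign of $s_is_{i+1}$, and $1/\bar c_i=\widetilde O(1)$. Since $r^{-pm}\zeta=16/R$ and $|\bar c_{m+1}|\ge R/4$, we have
$$|\bar c_0\cdots\bar c_i|\ge1/R\quad(0\le i\le m),\qquad|\bar c_0\cdots\bar c_{m+1}|\ge4.\tag{3.4}$$

Write $e_k=s_iu_k/\|u_k\|$, and let $J$ be the rotation through a right angle for which $g_K^TJe_K>0$. We construct the sequence by induction, maintaining
$$g_k^Tu_k=1,\qquad\|g_k\|=\Gamma_i,\qquad g_k^TJe_k>0,\qquad\|u_k\|\ge\frac{2^{R+j}}{2R}.\tag{3.5}$$
Given (3.5), let $g_{k+1}$ be the unique vector with
$$\|g_{k+1}\|=\Gamma_{i+1},\qquad g_{k+1}^Tu_k=\sigma,\qquad g_{k+1}^TJe_k>0.$$
It exists because $\Gamma_{i+1}\|u_k\|>1$. Define $u_{k+1}$ by (2.3), which gives $g_{k+1}^Tu_{k+1}=1$.

The components of $g_k$ and $g_{k+1}$ along $e_k$ have modulus at most $1/\|u_k\|$. Therefore
$$\|g_k-\Gamma_iJe_k\|\le\frac2{\|u_k\|},\qquad\|g_{k+1}-\Gamma_{i+1}Je_k\|\le\frac2{\|u_k\|}.\tag{3.6}$$
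It follows that $c_k=\bar c_i+\widetilde O(1/\|u_k\|)$. Since $v_k=\widetilde O(1)$, we get $u_{k+1}=\bar c_iu_k+\widetilde O(1)$, with constants independent of $k$. Hence
$$e_{k+1}-e_k=\widetilde O(1/\|u_k\|),\qquad\|u_{k+1}\|\ge(1-R^C2^{-R})\,|\bar c_i|\,\|u_k\|.\tag{3.7}$$
For large $R$, (3.6) and (3.7) imply $g_{k+1}^TJe_{k+1}>0$. Also $(1-R^C2^{-R})^{m+2}\ge1/2$. By (3.4), the norm of $u_k$ at least doubles over each full cycle, and within a cycle it stays above $1/(2R)$ times its value at the start of that cycle. This proves (3.5) for $k+1$.

By (3.5) and (3.7), $e_k$ converges to a unit vector $e$, and $e_k-e=\widetilde O(2^{-R-j})$. With $e'=Je$, estimate (3.3) follows from (3.5) and (3.6). □

From now on we use the coordinates $x=te+ze'$. We fix $\chi\in C^\infty(\mathbb R^2)$ with $\chi=1$ for $\|x\|\le1/2$ and $\chi=0$ for $\|x\|\ge1$.

**Lemma 3.3.** *For the sequence of Lemma 3.2 there are numbers $a_k>0$, points $x_k$ with $\|x_k\|\le2R$, and a function $E\in C^\infty(\mathbb R^2)$ supported in $\{\|x\|\le2R\}$, such that*
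$$|E|\le C\zeta^2,\qquad\|\nabla^2E\|\le C.$$
*The function $\tilde f=H+E$ satisfies $\tilde f(x_K)\le1/4$ and, for all $k\ge K$,*
$$x_{k+1}=x_k-a_ku_k,\qquad\nabla\tilde f(x_k)=g_k,\qquad\tilde f(x_k)-\tilde f(x_{k+1})=a_k.$$

*Proof.* Let $P_i=(T_i,0)$. By (3.1), the function $\Gamma_iz-H$ vanishes at $P_i$. Its gradient there is zero for $i\le m$, and has norm $2\zeta/(1-\zeta^2)$ for $i=m+1$. Its Hessian is bounded by $C$. The terms of
$$E_1(x)=\sum_{i=0}^{m+1}\chi\Big(\frac{2(x-P_i)}\zeta\Big)\big(\Gamma_iz-H(x)\big)$$
are nonzero only in disjoint open discs of radius $\zeta/2$. Hence $|E_1|\le C\zeta^2$ and $\|\nabla^2E_1\|\le C$. Moreover,
$$H+E_1=\Gamma_iz\qquad\text{for }\ \|x-P_i\|\le\zeta/4.\tag{3.8}$$

Define
$$t_k=T_i+\frac\zeta{8(j+1)},\qquad a_k=\frac{t_k-t_{k+1}}{u_k^Te}.$$
The numerator and the denominator of $a_k$ both have the sign $s_i$, so $a_k>0$. By (3.3), both $a_k$ and $a_ku_k^Te'$ are $\widetilde O(2^{-R-j})$. The same is then true of
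$$z_k=\sum_{l\ge k}a_lu_l^Te',\qquad\phi_k=\sum_{l\ge k}a_l.$$
The points $x_k=(t_k,z_k)$ satisfy $x_{k+1}=x_k-a_ku_k$.

Let $\varrho_j=\zeta/(16(j+2)^2)$. For large $R$, the disc of radius $\varrho_j$ about $x_k$ lies in the disc (3.8). These small discs are pairwise disjoint, because points with the same $i$ in cycles $j<j'$ are at least $\zeta/(8(j+1)(j+2))>2\varrho_j$ apart. Put
$$E_2(x)=\sum_{k\ge K}\chi\Big(\frac{x-x_k}{\varrho_j}\Big)\big(\phi_k+g_k^T(x-x_k)-\Gamma_iz\big).$$
The affine factor in the $k$th term has gradient $\widetilde O(2^{-R-j})$, and its value at $x_k$ obeys the same bound. The derivatives of this term up to order $q$ are therefore bounded by $C_q\varrho_j^{-q}R^C2^{-R-j}$. These bounds are summable for every $q$, so $E_2\in C^\infty$. Its $C^2$ norm is $\widetilde O(2^{-R})$, which is at most $\zeta^2$ for large $R$.

Take $E=E_1+E_2$. By (3.8), $\tilde f(x)=\phi_k+g_k^T(x-x_k)$ near $x_k$. This gives the remaining assertions. □

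It remains to reach a state (3.2) from the prescribed first direction $d_0=-g_0$, and to rescale.

**Theorem 3.1.** *Let $0<\delta<\sigma<1$. There are constants $c>0$ and $R_0\ge1$, depending only on $\sigma$, with the following property. Let $L,\Delta,\eta>0$ and $D\in(0,\infty]$ satisfy $R_*\ge R_0$. Then there are $f\in C^\infty(\mathbb R^2)$, a point $x_0$ and strong Wolfe steps for (1.2) and (2.1) such that*

(i) *Assumption 2.1 holds and $\Omega_0$ is bounded;*

(ii) *$|f-F|\le\eta/2$ for some quasiconvex $F\in C^\infty(\mathbb R^2)$;*

(iii) *$\|g_k\|\ge c\sqrt{L\eta}\,R_*^p$ for all $k\ge1$, and also for $k=0$ if $D=\infty$.*

*Proof.* We first construct two normalized examples. In both, every step satisfies $\rho_k\in\{0,\sigma\}$ and $f(x_k)-f(x_{k+1})\ge a_k$. Hence every step is a strong Wolfe step.

*Step 1: an example of diameter $O(R)$.* Let $K=1$. Choose orthogonal vectors $g_0,g_1$ with $\|g_0\|=2^{-R}$ and $\|g_1\|=1/R$. Then $\rho_0=0$, $c_0=1$ and $u_1=u_0+R^2g_1$, so (3.2) holds. Apply Lemmas 3.2 and 3.3, and set
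$$a_0=10R\,2^{-R},\qquad x_0=x_1+a_0u_0.$$
Then $8R\le\|x_0\|\le12R$. Define $F=H$ and
$$f(x)=H(x)+E(x)+\chi\Big(\frac{x-x_0}\zeta\Big)\big(g_0^T(x-x_0)-\zeta^2\big).$$
Since $2^{-R}\le\zeta$, the last term is bounded by $C\zeta^2$ and its Hessian by $C$. We have $\nabla f(x_0)=g_0$, $f(x_0)=1-\zeta^2$ and $f(x_0)-f(x_1)\ge1/2\ge a_0$. Also $f=1$ for $\|x\|\ge13R$, so $\operatorname{diam}\Omega_0\le26R$. All gradients after $g_0$ have norm at least $1/R$.

*Step 2: an example in which no gradient is small.* The first iterations follow the gradient zigzag that appears in Diao's example [3]. We embed a finite part of it in a quasiconvex function.

Put $\epsilon_0=1/(20R)$ and $K=2\lceil R\rceil+2$. Choose orthogonal vectors $g_0,g_1$ of norm $\epsilon_0$, and set
$$g_{k+1}=\epsilon_0\frac{g_{k-1}-g_k}{\|g_{k-1}-g_k\|}\qquad(1\le k\le K-2).\tag{3.9}$$
Define $u_k$ by (2.3), with $u_0=g_0/\epsilon_0^2$. Clearly $\rho_0=0$. If $\rho_{k-1}=0$, then (2.3) gives $u_k^Tg_{k-1}=1=u_k^Tg_k$, and (3.9) gives $\rho_k=0$. Thus $\rho_k=0$ for all $k\le K-2$.

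By (3.9), $g_{l-1}$ is the sum of $g_l$ and a positive multiple of $g_{l+1}$. Downward induction on $l$ therefore yields
$$u_k^Tg_l\ge1\qquad(0\le l\le k<K).\tag{3.10}$$
The cosines $\kappa_k=g_{k+1}^Tg_k/\epsilon_0^2$ satisfy $\kappa_0=0$ and $\kappa_k=-\sqrt{(1-\kappa_{k-1})/2}$. Hence $b_0=1$, and $b_k=1-\kappa_k\ge3/2$ for $1\le k\le K-2$. When $\rho_k=0$, the two terms of $u_{k+1}$ in (2.3) are orthogonal. It follows that
$$\|u_{K-1}\|\ge(3/2)^{K-2}\|u_0\|\ge2^R.$$
Choose $g_K$ orthogonal to $u_{K-1}$, with $\|g_K\|=1/R$ and $g_K^Tg_{K-1}\le0$. Then $\rho_{K-1}=0$ and $b_{K-1}\ge1$, so (3.2) holds.

Apply Lemmas 3.2 and 3.3. Define the earlier iterates backwards by $x_k=x_{k+1}+a_ku_k$, where
$$a_{K-1}=\tfrac12,\qquad a_k=4\epsilon_0^2\quad(0\le k\le K-2).$$
For $0\le l<K$ put $\ell_l(x)=g_l^T(x-x_l)/\epsilon_0^2$. By (3.10),
$$\ell_l(x_k)\le-4(k-l)\quad(l\le k<K),\qquad\ell_l(x_K)\le-\frac1{2\epsilon_0^2}=-200R^2.$$
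If $\|x\|\le7R$, then $\|x-x_K\|\le9R$, so $\ell_l(x)\le-20R^2\le-2K-2$. Put also $\ell_{-1}(x)=\|x\|/\epsilon_0-A_0$, with $A_0$ so large that $\ell_{-1}\le-2K-2$ on this disc and at $x_0,\ldots,x_{K-1}$. All the functions $\ell_l$ are convex and $(1/\epsilon_0)$-Lipschitz.

Let $\varphi$ be a standard radial mollifier supported in the disc of radius $\epsilon_0/4$, and define
$$Q_k=\varphi*\max_{-1\le l\le k}\{\ell_l+2(k-l)\}\qquad(0\le k<K).$$
These functions are smooth, convex and coercive, and
$$\|\nabla Q_k\|\le\frac1{\epsilon_0},\qquad\|\nabla^2Q_k\|\le\frac C{\epsilon_0^2},\qquad Q_{k+1}\ge Q_k+2.\tag{3.11}$$
At $x_k$ we have $\ell_k=0$, while every other entry of the maximum is at most $-2$. The maximum thus equals $\ell_k$ within distance $\epsilon_0/2$ of $x_k$. On $\{\|x\|\le7R\}$ all entries are at most $-2$. Consequently,
$$Q_k=\ell_k\ \text{ near }x_k,\qquad Q_k<-1\ \text{ on }\{\|x\|\le7R\}.\tag{3.12}$$

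Fix a nondecreasing $\Theta\in C^\infty(\mathbb R)$ with $\Theta=0$ on $(-\infty,-1]$, $\Theta=4$ on $[1,\infty)$, $\Theta(0)=2$ and $\Theta'(0)=1$. Set
$$F=H+\epsilon_0^2\sum_{k=0}^{K-1}\Theta(Q_k),\qquad f=F+E.$$
Each function in the list $H,\Theta(Q_{K-1}),\ldots,\Theta(Q_0)$ is quasiconvex. By (3.11) and (3.12), wherever one of them exceeds its minimum, all the preceding ones equal their maxima. Every sublevel set of $F$ other than $\mathbb R^2$ is therefore a sublevel set of one function in the list. So $F$ is quasiconvex.

At each point at most one $Q_k$ lies in $(-1,1)$, so (3.11) gives $\|\nabla^2F\|\le C$. Also $F\le1+4K\epsilon_0^2\le2$. On $\{\|x\|\le7R\}$ we have $f=H+E$, so Lemma 3.3 covers all $k\ge K$. For $k<K$, (3.11) and (3.12) give $\|x_k\|>7R$ and
$$\nabla f(x_k)=g_k,\qquad f(x_k)=1+\epsilon_0^2\big(2+4(K-1-k)\big).$$
Hence $f(x_k)-f(x_{k+1})=a_k$ for $k\le K-2$, and $f(x_{K-1})-f(x_K)\ge3/4>a_{K-1}$. Outside a bounded set $f=1+4K\epsilon_0^2>f(x_0)$, so $\Omega_0$ is bounded. In this example $\|g_k\|\ge1/(20R)$ for every $k\ge0$.

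*Step 3: scaling.* Use the example of Step 1 if $D<\infty$, and that of Step 2 if $D=\infty$. There is $C_0\ge26$, depending only on $\sigma$, such that in both cases
$$\|\nabla^2f\|\le C_0,\qquad f(x_0)-\inf f\le C_0,\qquad|f-F|\le\tfrac12C_0R^{-2-2p}.$$
Choose $m$ so that $rR_*/C_0<R\le R_*/C_0$. If $R_0$ is large enough, then $R$ exceeds all the thresholds used above. Replace $f$, $F$ and $x_k$ by $Af(\cdot/B)$, $AF(\cdot/B)$ and $Bx_k$, where
$$A=\frac{\eta R^{2+2p}}{C_0},\qquad B=\sqrt{\frac\eta L}\,R^{1+p}.$$
With the stepsizes rescaled accordingly, (1.2), (2.1) and the strong Wolfe conditions are preserved.

The new gradient has Lipschitz constant at most $C_0A/B^2=L$. The new functions satisfy $|f-F|\le\eta/2$, so $f$ is $\eta$-quasiconvex. The initial gap is at most $\eta R^{2+2p}\le\Delta$. If $D<\infty$, the diameter of the level set is at most
$$C_0RB\le\sqrt{\eta/L}\,R_*^{2+p}\le D.$$
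Finally, the gradient norms in (iii) are at least
$$\frac A{20RB}=\frac{\sqrt{L\eta}\,R^p}{20C_0}\ge\frac{r^p}{20C_0^{1+p}}\sqrt{L\eta}\,R_*^p.$$
This proves the theorem. □

Theorems 2.1 and 3.1 together establish (1.5) whenever $R_*\ge R_0$, for both the Wolfe and the strong Wolfe conditions. Like the convergence theorem of [9], this statement is about all steps allowed by those conditions. We do not claim that a particular line search routine selects the steps of Theorem 3.1.
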